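\documentclass{article}
\usepackage[paperwidth=7in, paperheight=10in, margin=.875in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sP}{\mathsf{P}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Logarithmic Complexity Threshold for the Optimal Filtering of Lipschitz Diffusions with Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of sampling from the optimal filter of a diffusion with Lipschitz drift and sensor, a Gaussian initial state, and additive noise that may be correlated with the observation noise. Let $D$ bound the dimension and the magnitudes of the data. Let $\Gamma$ be an explicit bound, accumulated over the time interval, on the squared sensitivity of the sensor to the unobserved noise. The worst-case cost changes from polynomial to stretched exponential when $\Gamma$ is of order $1/\log D$. If $\Gamma\le c/\log(D/\delta)$, a Metropolis algorithm attains mean error $\delta$ at cost $(D/\delta)^C$, whatever the correlation. If $\Gamma$ may be as large as $C/\log D$, every algorithm needs $2^{D^c}$ evaluations of the coefficients on some strongly correlated system.
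\end{abstract}

\section{Introduction}

Optimal filtering asks for the conditional law of a hidden diffusion $U_t$, given the path of a noisy measurement $V_t$. The formula of Kallianpur and Striebel \cite{KS}, the equation of Zakai \cite{Zakai} and its dual \cite{Pardoux} describe this law exactly. Bao, Cao and Han \cite{BCH} represented its unnormalized density through a time-inverse version of the doubly stochastic equations of Pardoux and Peng \cite{PP}. In their model the observation noise also drives the state. Their motive was computational, and they proposed the representation as a route to filters of lower complexity. This raises the question of which systems of their type can be filtered at polynomial cost by any method at all.

\smallskip
Importance weights collapse in high dimension unless the number of particles is exponentially large \cite{BBL}. The published guarantees known to us that avoid this collapse rely on additional structure: product form \cite{BCJ}, locality together with strong mixing \cite{RvH}, or linear measurements together with global or local log-concavity \cite{XGP}. Other methods perform well in high-dimensional experiments \cite{BZZ,BBCJN}. On the negative side, Gupta, Jalal, Parulekar, Price and Xun \cite{GJPPX} proved that posterior sampling is intractable for a specially designed prior if one-way functions exist.

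\smallskip
We locate the boundary of tractability, up to absolute constants, for the multidimensional model of \cite{BCH} with a Gaussian initial state. The coefficients are Lipschitz in space and piecewise constant in time. Two parameters enter, and both are defined in Section \ref{sec:model}. The \emph{size} $D$ bounds the dimensions and the magnitudes of the data. The \emph{gain} $\Gamma$ bounds the time integral of the squared sensitivity of the sensor to the unobserved noise, when the observation path is held fixed. It involves only operator norms and Euclidean Lipschitz constants. We prove two statements.
\begin{itemize}
\item If $\Gamma\le c/\log(D/\delta)$, the filter can be sampled with mean error $\delta$ at cost $(D/\delta)^C$. No locality, convexity or further smoothness is assumed, and the correlation is arbitrary.
\item Among the systems of size at most $D$ and gain at most $C/\log D$, there are strongly correlated ones for which any given algorithm needs $2^{D^c}$ evaluations of the coefficients to reach error $1/2$. This bound uses no unproved hypothesis.
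\end{itemize}
The observation in the first regime can be very informative. In dimension $d$ its mutual information with the state can have order $\Gamma d$.

\smallskip
Both statements come from viewing correlated noise as feedback: the state depends on past observations, so the sensor can adapt to them. For the lower bound, feedback is used to select and regroup the rare coordinates whose conditional variance has grown. Repeating this turns a weak sensor into a strong one. For the upper bound, we show that a Gaussian prior keeps a weak Poincar\'e inequality \cite{RW} under \emph{arbitrary} measurable feedback, up to a gain of order $1/\log D$. Its proof is an induction over scales. The main new step runs backward in observation time and shows that the filter cannot have split into separated pieces.

\smallskip
Several tools are borrowed. Stochastic localization and the control of a covariance by third moments are due to Eldan \cite{Eldan}, and their use for mixing is developed in \cite{CE}. The descent of a spectral gap from conditioned measures is the trickle-down idea of \cite{Opp,AKV}, applied here to the Gaussian resampling kernel of \cite{LST}. Weak Poincar\'e inequalities were combined with annealing in \cite{HMRW}, and Metropolis moves were used for filtering in \cite{GB}. Encoding a hard inversion problem in a vector of signs follows \cite{GJPPX}.

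\smallskip
Section \ref{sec:pre} sets up the problem. Section \ref{sec:main} proves the Poincar\'e inequality, the upper bound and the lower bound, and combines them in Theorem \ref{thm:main}. Section \ref{sec:close} discusses the limits of the result.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c$ and $C$ denote positive absolute constants.

\subsection{The optimal filtering problem}\label{sec:model}

Let $W$ and $B$ be standard Brownian motions in $\R^d$ and $\R^l$, and let $x_0$ be a standard Gaussian vector in $\R^d$, all independent. On $[0,T]$ consider
\begin{equation}\label{eq:model}
\left\{
\begin{aligned}
\d U_t&=b_t(U_t)\,\d t+\rho_t\,\d W_t+\tilde\rho_t\,\d B_t, & U_0&=u_0+\rho_*x_0,\\
\d V_t&=h_t(U_t)\,\d t+\d B_t, & V_0&=0 .
\end{aligned}\right.
\end{equation}
Eliminating $B$ gives
\begin{equation}\label{eq:feedback}
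\d U_t=\bar b_t(U_t)\,\d t+\rho_t\,\d W_t+\tilde\rho_t\,\d V_t,\qquad \bar b_t:=b_t-\tilde\rho_th_t .
\end{equation}

\begin{ass}\label{ass}
The coefficients are deterministic, and constant in $t$ on each of $p_0$ equal subintervals of $[0,T]$. The functions $b_t$ and $h_t$ are Lipschitz.
\end{ass}

This assumption is in force throughout. Let $\lambda_h$ be the largest Lipschitz constant of the $h_t$. Let $\mu\ge0$ be the least number such that
\[
(\bar b_t(u)-\bar b_t(u'))\cdot(u-u')\le\mu|u-u'|^2\quad\text{for all }t,u,u'.
\]
The \emph{gain} of the system is
\begin{equation}\label{eq:gain}
\Gamma:=\lambda_h^2\,T\,e^{2\mu T}\Big(\|\rho_*\|^2+T\sup_t\|\rho_t\|^2\Big).
\end{equation}
The system has \emph{size at most} $D\ge2$ if $D$ bounds $d$, $l$, $p_0$, $T$, $e^{\mu T}$, $\|\rho_*\|$, and, for all $t$, the Lipschitz constants of $b_t,h_t$ and the numbers
\[
\|\rho_t\|,\quad\|\tilde\rho_t\|,\quad|b_t(0)|,\quad|h_t(0)|,\quad(\E|U_t|^2)^{1/2}.
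\]

A \emph{filtering algorithm} is a randomized procedure that is given $T,p_0,u_0,\rho_*,\rho,\tilde\rho$ and the path $V$. It may evaluate $b$ and $h$ at adaptively chosen points, and it returns $\hat U\in\R^d$. Its \emph{error} is
\[
\E\,\mathcal W\big(\mathrm{Law}(\hat U\mid V),\ \mathrm{Law}(U_T\mid V)\big),
\]
where $\mathcal W$ is the Wasserstein distance for the cost $\min(1,|u-u'|)$. Its \emph{cost} counts evaluations of $b$ and $h$, readings of $V$, draws of Gaussian or uniform variables, and elementary operations on real numbers.

\subsection{Observation schemes with feedback}

Fix integers $n,m,p$. Let $x$ be a standard Gaussian vector in $\R^n$, and let $B$ now be an independent Brownian motion in $\R^m$. A \emph{scheme} is an observation
\[
\d Y_t=F_t(x)\,\d t+\d B_t,\qquad 0\le t\le1,\quad Y_0=0,
\]
of the following form. The interval $[0,1]$ is divided deterministically into at most $p$ subintervals. On the one starting at $t_i$ we have $F_t(x)=F^i(x,Y_{[0,t_i]})$, with $F^i$ Borel. The scheme has \emph{gain at most} $\tau$ if every $F^i$ is $\sqrt\tau$-Lipschitz in $x$. No regularity in $Y$ is required. The conditional law of $x$ given $Y_{[0,s]}$ is
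\begin{equation}\label{eq:bayes}
\pi_s(\d u)\propto\exp\Big(-\tfrac12|u|^2+\int_0^sF_t(u)\cdot\d Y_t-\tfrac12\int_0^s|F_t(u)|^2\d t\Big)\d u .
\end{equation}
Subtracting $\int F_t(0)\,\d t$ from $Y$ does not change its filtration, so in proofs we may assume $F_t(0)=0$. For $\phi$ of polynomial growth the filtering equation \cite[Chapter 8]{LS} reads
\begin{equation}\label{eq:ks}
\d\pi_s(\phi)=\Cov_{\pi_s}(\phi,F_s)\cdot\d\nu_s ,
\end{equation}
where the innovation $\nu_s=Y_s-\int_0^s\pi_t(F_t)\,\d t$ is a Brownian motion.

Two operations preserve the class of schemes with given $n,m,p$.
\begin{itemize}
\item[(S1)] Restriction to $[0,s]$, followed by Brownian scaling, does not increase the gain.
\item[(S2)] Let $z=\sqrt t\,x+\zeta$, with $\zeta$ an independent standard Gaussian vector. Then $x=\E[x\mid z]+(1+t)^{-1/2}\tilde x$, where $\tilde x$ is standard Gaussian and independent of $(z,B)$. Given $z$, the process $Y$ is a scheme for $\tilde x$ with gain at most $\tau/(1+t)$.
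\end{itemize}

From now on $N$ is an integer with $N\ge\max(n,N_0)$. Here $N_0$ is an absolute constant, large enough for the numerical inequalities below. Note that $\PP(|x|>N)\le e^{-N^2/4}$. We also use the standard bound $2e^{-r^2/(2v)}$ on the probability that a continuous local martingale started at $0$ exceeds $r$ in absolute value while its quadratic variation is at most $v$.

\begin{lem}\label{lem:change}
Suppose that the gain is at most $1$ and $0\le s'-s\le N^{-4}$. For every Borel function $\psi(u,Y_{[0,s']})$ with values in $[0,1]$,
\[
\E\,\pi_s(\psi)\le2\,\E\,\pi_{s'}(\psi)+e^{-N},\qquad
\E\,\pi_{s'}(\psi)\le2\,\E\,\pi_s(\psi)+e^{-N}.
\]
\end{lem}

\begin{proof}
Draw $x'$ from $\pi_s$, conditionally independently of $(x,Y)$ given $Y_{[0,s]}$. Then $\E\pi_s(\psi)=\E\psi(x',Y)$ and $\E\pi_{s'}(\psi)=\E\psi(x,Y)$. The pair $(x,x')$ is exchangeable given $Y_{[0,s]}$. By Girsanov's theorem, the law of $(x',x,Y_{[0,s']})$ therefore has density
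\[
\exp\Big(\int_s^{s'}(F_t(x')-F_t(x))\cdot\d B_t-\tfrac12\int_s^{s'}|F_t(x')-F_t(x)|^2\d t\Big)
\]
with respect to that of $(x,x',Y_{[0,s']})$. If $|x|,|x'|\le N$, the second integral is at most $4N^{-2}$. So the density lies in $[1/2,2]$ outside an event of probability at most $e^{-N}$. Exchanging $x$ and $x'$ inverts the density, so this event has the same probability under both laws.
\end{proof}

\section{Feedback and the Complexity of Optimal Filtering}\label{sec:main}

\subsection{A Poincar\'e inequality for the filter}

Write $\sP(\tau,A,\eta)$ for the following statement. For every scheme of gain at most $\tau$, and every Borel $f(x,Y)$ with $|f|\le1$ that is locally Lipschitz in $x$,
\[
\E\Var_{\pi_1}(f)\le A\,\E|\nabla f|^2+\eta .
\]
The gradient is always taken in $x$, with $Y$ fixed. By (S1), the statement applies to every $\pi_s$ as well.

\begin{thm}\label{thm:poincare}
If $N\ge\max(n,N_0)$ and $\tau\log N\le10^{-21}$, then $\sP(\tau,2,1/N)$ holds, whatever the values of $m$ and $p$.
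\end{thm}

Put $L=10^6$. The next three lemmas pass from gain $\tau/L$ to gain $\tau$. They share the hypothesis
\begin{equation}\label{eq:hyp}
0<a\le1/L,\qquad \tau\log N\le10^{-9}a^2,\qquad \sP(\tau/L,\,1+a/2,\,N^{-200}).
\end{equation}

\begin{lem}\label{lem:crude}
Under \eqref{eq:hyp}, $\sP(\tau,5,N^{-23})$ holds.
\end{lem}

\begin{proof}
Fix a scheme of gain at most $\tau$. Put $\eta=N^{-200}$ and $z=\sqrt{L-1}\,x+\zeta$. An \emph{$s$-function} is a Borel function of $(x,Y_{[0,s]},\omega)$, where $\omega$ is any auxiliary random variable independent of $(x,B,\zeta)$. Write $\mathcal G_s=\sigma(Y_{[0,s]},\omega)$.

\medskip\noindent
({\bf i}) \emph{Contraction.} For an $s$-function $f$ with $|f|\le1$, define
\[
\hat f=\E[f\mid\mathcal G_s,z],\qquad Kf=\E[\hat f\mid\mathcal G_s,x],\qquad \cV(f)=\E(f-\hat f)^2 .
\]
Given $\mathcal G_s$, the operator $K$ is a self-adjoint, positive semidefinite Markov operator on $L^2(\pi_s)$. Moreover $\cV(f)=\E\,\pi_s(f\,(1-K)f)$. By (S1), (S2) and \eqref{eq:hyp}, if $f$ is locally Lipschitz in $x$, then
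\begin{equation}\label{eq:fine}
\cV(f)\le\frac{1+a/2}{L}\,\E|\nabla f|^2+\eta .
\end{equation}
For any $f$, Gaussian integration by parts gives $\nabla Kf=\sqrt{L-1}\,\E[\zeta(\hat f-f)\mid\mathcal G_s,x]$. By Bessel's inequality, $\E|\nabla Kf|^2\le(L-1)\cV(f)$. Applying \eqref{eq:fine} to $Kf$ yields $\cV(Kf)\le(1-\frac1{2L})\cV(f)+\eta$. Hence
\begin{equation}\label{eq:contract}
\cV(K^if)\le\big(1-\tfrac1{2L}\big)^i\cV(f)+2L\eta,\qquad \cV(K^Nf)\le3L\eta .
\end{equation}
These bounds would also hold if $\pi_s$ consisted of several separated pieces. The next two steps exclude this.

\medskip\noindent
({\bf ii}) \emph{Rounding.} An \emph{$s$-labelling} $\ell$ is an $s$-function with values in a countable set. Let $\err(\ell)$ be the least probability of error in guessing $\ell$ from $\mathcal G_s$. Let $\err_z(\ell)$ be the same quantity when $z$ is also known. Further independent randomness does not reduce either one. Put
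\[
\varepsilon=N^{-86},\qquad \beta(s)=\sup\{\err(\ell):\ \ell\text{ an $s$-labelling with }\err_z(\ell)\le\varepsilon\}.
\]
We claim that every $s$-labelling satisfies
\begin{equation}\label{eq:round}
\err(\ell)\le\beta(s)+8N\err_z(\ell).
\end{equation}
For each label $\alpha$ let $g_\alpha=K^N1_{\{\ell=\alpha\}}$. Apply \eqref{eq:contract} to $\sum_\alpha\pm1_{\{\ell=\alpha\}}$, with independent uniform signs included in $\omega$. This gives $\sum_\alpha\E(g_\alpha-\hat g_\alpha)^2\le3L\eta$.

Take an independent $\vartheta$, uniform on $[1/2,3/4]$. Let $\ell'$ be the unique $\alpha$ with $g_\alpha>\vartheta$ if there is one, and a new symbol otherwise. Guess $\ell'$ by the same rule applied to the $\hat g_\alpha$. The guess fails only if $\vartheta$ separates $g_\alpha$ from $\hat g_\alpha$ for some $\alpha$. At most two labels have $\max(g_\alpha,\hat g_\alpha)>1/2$, so
\[
\err_z(\ell')\le8\,\E\sup_\alpha|g_\alpha-\hat g_\alpha|\le8\sqrt{3L\eta}\le\varepsilon .
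\]
Thus $\err(\ell')\le\beta(s)$.

Next let $x^0=x,x^1,\dots,x^N$ be the stationary chain with kernel $K$. The states $x^0,x^1$ are independent and identically distributed given $(\mathcal G_s,z)$. So each step changes the label with probability at most $2\err_z(\ell)$. By Markov's inequality,
\[
\PP(\ell'\ne\ell)\le4\,\E\big[1-g_{\ell(x)}(x)\big]=4\,\PP\big(\ell(x^N)\ne\ell(x^0)\big)\le8N\err_z(\ell).
\]
This proves \eqref{eq:round}.

\medskip\noindent
({\bf iii}) \emph{Going backward in time.} We show that
\begin{equation}\label{eq:step}
\beta(s')\le\beta(s)+3N^{-28}\qquad\text{when }s'=s+N^{-4}.
\end{equation}
Let $\ell(x,Y)$ be an $s'$-labelling with $\err_z(\ell)\le\varepsilon$, where $\omega$ is suppressed. Put $q=N^{56}$. Using fresh auxiliary randomness, draw $Y^1,\dots,Y^{q+1}$ independently from the conditional law of $Y_{[0,s']}$ given $Y_{[0,s]}$. For each $i$ we have $\E\psi(x,Y^i)=\E\pi_s(\psi)$, so Lemma \ref{lem:change} compares $(x,Y^i)$ with $(x,Y)$.

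Consider the $s$-labelling
\[
\ell^*(x)=\big(\ell(x,Y^1),\dots,\ell(x,Y^q)\big).
\]
Guess its $i$th entry by the optimal rule for $\ell$, with $Y^i$ in place of $Y$. Lemma \ref{lem:change} and a union bound give $\err_z(\ell^*)\le q(2\varepsilon+e^{-N})\le3q\varepsilon$. Let $S\subset\R^n$ be a level set of $\ell^*$ of largest $\pi_s$-measure. By \eqref{eq:round},
\[
\PP(x\notin S)=\err(\ell^*)\le\beta(s)+24Nq\varepsilon=\beta(s)+24N^{-29}.
\]

Now draw $x''$ from $\pi_s(\cdot\mid S)$ with fresh randomness, and use $\ell(x'',Y)$ as a guess for $\ell(x,Y)$. Apply Lemma \ref{lem:change} to the probability, over all auxiliary variables, that $x\in S$ and the guess is wrong. We obtain
\[
\err(\ell)\le\PP(x\notin S)+2\,\PP\big(x\in S,\ \ell(x,Y^{q+1})\ne\ell(x'',Y^{q+1})\big)+e^{-N}.
\]
Let $w$ be the $\pi_s\otimes\pi_s$-measure of the pairs in $S\times S$ that are separated by $\ell(\cdot,Y^{q+1})$. The last probability equals $\E[w/\pi_s(S)]$. Since $w\le\pi_s(S)^2$, it is at most $\E\sqrt w$.

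A pair counted by $w$ is separated by $\ell(\cdot,Y^i)$ for $i=q+1$ and for no other $i$. For a fixed pair, exchangeability of the $Y^i$ bounds the conditional probability of this event by $1/(q+1)$. Hence $\E\sqrt w\le q^{-1/2}=N^{-28}$, and \eqref{eq:step} follows.

At time $0$, $K$ is the Ornstein--Uhlenbeck kernel with correlation $1-1/L$, whose spectral gap is $1/L$. Summing the gap inequality over the functions $1_{\{\ell=\alpha\}}$ gives
\[
\err(\ell)\le\E\Big[1-\sum_\alpha\pi_0(\ell=\alpha)^2\Big]\le L\,\PP\big(\ell(x^1)\ne\ell(x^0)\big)\le2L\err_z(\ell).
\]
So $\beta(0)\le2L\varepsilon$. After $N^4$ applications of \eqref{eq:step}, $\beta(1)\le4N^{-24}$.

\medskip\noindent
({\bf iv}) \emph{Conclusion.} Take $s=1$, let $f$ be as in the definition of $\sP$, and put $g=K^Nf$. With $\vartheta$ uniform on $[-1,1]$, the labelling $\ell=1_{\{g>\vartheta\}}$ has $\err_z(\ell)\le\frac12\E|g-\hat g|\le\varepsilon$. If $x'$ is a conditionally independent copy of $x$ given $Y$, then
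\[
\E\Var_{\pi_1}(g)\le\E|g(x)-g(x')|=2\,\PP\big(\ell(x)\ne\ell(x')\big)\le4\beta(1)\le16N^{-24}.
\]
Since $1-K^2\le2(1-K)$, \eqref{eq:contract} gives
\[
\E\Var_{\pi_1}(f)-\E\Var_{\pi_1}(g)\le2\sum_{i<N}\cV(K^if)\le4L\cV(f)+4LN\eta .
\]
Together with \eqref{eq:fine}, this proves the lemma.
\end{proof}

The constant $5$ is too large to continue the induction. The next two lemmas bring it back close to $1$.

\begin{lem}\label{lem:cov}
Under \eqref{eq:hyp}, every scheme of gain at most $\tau$ satisfies
\[
\PP\big(\|\Cov_{\pi_1}(x)\|>1+a/100\big)\le2N^{-6}.
\]
\end{lem}

\begin{proof}
Let $A_s=\Cov_{\pi_s}(x)$, $\bar x=x-\pi_s(x)$ and $\bar F=\tau^{-1/2}(F_s-\pi_s(F_s))$. By \eqref{eq:ks} and It\^o's formula,
\[
\d A_s=\sum_kH_k\,\d\nu_s^k-\Cov_{\pi_s}(x,F_s)\Cov_{\pi_s}(x,F_s)^{\top}\d s,\qquad
H_k=\sqrt\tau\,\pi_s(\bar x\bar x^{\top}\bar F_k).
\]
So $A_1\preceq I+G_1$, where $G_s=\int_0^s\sum_kH_k\,\d\nu^k$. Put $\sigma_s^2=\|\sum_kH_k^2\|$. Let $v$ range over unit vectors and $Q$ over matrices of Hilbert--Schmidt norm one. Then
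\begin{equation}\label{eq:third}
\sigma_s^2=\tau\sup_{v,Q}\pi_s\big((v\cdot\bar x)\,\bar x^{\top}Q\bar F\big)^2\le\tau\|A_s\|\sup_Q\Var_{\pi_s}(\bar x^{\top}Q\bar F).
\end{equation}

Fix $s$. Let $\mathcal D\ge0$ be the supremum of $\Var_{\pi_s}(f)-5\pi_s(|\nabla f|^2)$ over locally Lipschitz $f:\R^n\to[-1,1]$. By cutoff and mollification it may be taken over a fixed countable family. Choosing a near-maximizer measurably, Lemma \ref{lem:crude} gives $\E\mathcal D\le N^{-23}$. If $g$ is locally Lipschitz, clipping it at $\pm r$ shows that
\[
\Var_{\pi_s}(g)\le10\pi_s(|\nabla g|^2)+2r^2\mathcal D+2r^{-2}\pi_s(g^4).
\]
Optimizing in $r$,
\begin{equation}\label{eq:clip}
\Var_{\pi_s}(g)\le10\pi_s(|\nabla g|^2)+4\sqrt{\mathcal D\,\pi_s(g^4)} .
\end{equation}

Let $\varrho(x)=\int|x-u|\,\pi_s(\d u)$, so that $|\bar x|,|\bar F|\le\varrho$. Put $\kappa=4\sqrt{\mathcal D(1+\pi_s(\varrho^8))}$. Suppose that $\kappa\le1$. As $\bar x$ and $\bar F$ are $1$-Lipschitz, \eqref{eq:clip} bounds the norms of both covariance matrices by $11$. For $g=\bar x^{\top}Q\bar F$ we then have
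\[
\pi_s(|\nabla g|^2)\le2\pi_s(|Q\bar F|^2)+2\pi_s(|Q^{\top}\bar x|^2)\le44 .
\]
So $\Var_{\pi_s}(g)\le441$ and $\sigma_s^2\le4851\tau$. In all cases \eqref{eq:third} gives $\sigma_s^2\le\tau\pi_s(\varrho^6)$. By Jensen's inequality $\E\pi_s(\varrho^{20})\le Cn^{10}$. The Cauchy--Schwarz inequality now yields
\[
\E(\sigma_s^2-4851\tau)_+\le\tau\,\E[\kappa\,\pi_s(\varrho^6)]\le C\tau n^5N^{-23/2}\le\tau N^{-6}.
\]
Hence $\int_0^1\sigma_s^2\,\d s\le5000\tau$ outside an event of probability at most $N^{-6}$.

For symmetric matrices, the second derivative of $X\mapsto\Tr e^X$ in the direction $H$ is at most $\Tr(e^XH^2)$. Indeed, in an eigenbasis of $X$ this is the inequality between the logarithmic and arithmetic means. Therefore $\Tr(e^{\theta G_s})\exp(-\frac{\theta^2}{2}\int_0^s\sigma_t^2\d t)$ is a supermartingale started at $n$. Optimizing in $\theta$,
\[
\PP\Big(\lambda_{\max}(G_1)>\frac a{100},\ \int_0^1\sigma_s^2\d s\le5000\tau\Big)\le n\exp\Big(-\frac{a^2}{10^8\tau}\Big)\le N^{-9}.\qedhere
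\]
\end{proof}

\begin{lem}\label{lem:renew}
Under \eqref{eq:hyp}, $\sP(\tau,1+a,1/N)$ holds.
\end{lem}

\begin{proof}
Let $z_t=tx+B'_t$, with $B'$ an independent Brownian motion in $\R^n$. Write $\Var_t$ and $\Cov_t$ for conditional variance and covariance given $(Y,z_{[0,t]})$, or equivalently given $(Y,z_t)$. Put $v(t)=\E\Var_t(f)$ and $\alpha=a/100$. The filtering equation for the observation $z_t$ gives, for almost every $t$,
\[
v'(t)=-\E|\Cov_t(f,x)|^2\ge-\E\big[\|\Cov_t(x)\|\Var_t(f)\big].
\]
By (S2) and Lemma \ref{lem:cov}, $\|\Cov_t(x)\|\le(1+\alpha)/(1+t)$ outside an event of probability at most $2N^{-6}$. Also $\E\|\Cov_t(x)\|^2\le\E|x|^4\le3N^2$. Thus
\[
v'(t)\ge-\frac{1+\alpha}{1+t}\,v(t)-3N^{-2}.
\]
Integrate up to $t=L-1$, where $v(L-1)=\cV(f)$, and use \eqref{eq:fine}:
\[
v(0)\le L^{1+\alpha}\big(\cV(f)+3LN^{-2}\big)\le L^{\alpha}(1+a/2)\,\E|\nabla f|^2+1/N .
\]
Finally $L^\alpha(1+a/2)\le e^{0.14a}(1+a/2)\le1+a$.
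\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poincare}]
Put $\tau_j=\tau L^{-j}$, $a_j=2^{-j}/L$ and $N_j=N^{200^j}$. Then $\tau_j\log N_j\le10^{-9}a_j^2$ for all $j\ge0$. By Lemma \ref{lem:renew}, the statement $\sP(\tau_j,1+a_j,1/N_j)$ follows from the same statement for $j+1$. So it suffices to prove it for one large $j$, which may depend on $n,m,p,N$.

Let $r^2=4\log N_j$, and let $\xi$ be the standard Gaussian vector, of dimension at most $mp$, formed by the normalized increments of $B$ over the subintervals of the scheme. Suppose that $|x|,|\xi|\le r$. With $F_t(0)=0$, the two integrals in \eqref{eq:bayes} contribute at most $\chi_j:=3\sqrt{\tau_j}\,r^2$ in absolute value on the ball $|u|\le r$. The standard Gaussian measure restricted to a ball has Poincar\'e constant at most one \cite{BL}. Comparing densities on the ball, we get for $|f|\le1$
\[
\Var_{\pi_1}(f)\le e^{2\chi_j}\pi_1(|\nabla f|^2)+4\pi_1(|u|>r).
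\]
Taking expectations,
\[
\E\Var_{\pi_1}(f)\le e^{2\chi_j}\,\E|\nabla f|^2+5\,\PP(|x|>r)+\PP(|\xi|>r).
\]
As $j\to\infty$ we have $\chi_j=O(5^{-j})=o(a_j)$, and the two probabilities are $O(N_j^{-4/3})$. This proves the required statement.
\end{proof}

\subsection{A filter of polynomial cost}

For a scheme, let $P_s$ be the following lazy Metropolis kernel. From $u$, stay in place with probability $1/2$. Otherwise propose $u'=u+N^{-3}\zeta$, with $\zeta$ standard Gaussian, and accept with probability $\min(1,\pi_s(u')/\pi_s(u))$. The ratio of densities is explicit by \eqref{eq:bayes}.

Choose an integer $M\in[N^4,2N^4]$. The algorithm draws a standard Gaussian vector. At each time $s=1/M,2/M,\dots,1$ it applies $N^{18}$ steps of $P_s$ to the current vector. Let $\hat\pi$ be the law of the final vector $\hat x$ given $Y$.

\begin{prop}\label{prop:metro}
If $N\ge\max(n,N_0)$ and the gain is at most $10^{-21}/(12\log N)$, then $\E\|\hat\pi-\pi_1\|_{TV}\le1/N$.
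\end{prop}

\begin{proof}
Markov kernels contract total variation. So $\|\hat\pi-\pi_1\|_{TV}$ is at most the sum, over consecutive grid times $s<s'$, of $\|\pi_sP_{s'}^{N^{18}}-\pi_{s'}\|_{TV}$. Fix one term. Choose measurably a set $S$ that attains it, and put $f=P_{s'}^{N^{18}}1_S$. By Lemma \ref{lem:change}, the expectation of this term is at most
\begin{equation}\label{eq:oneterm}
\E\,\pi_s\big(|f-\pi_{s'}(f)|\big)\le2\big(\E\Var_{\pi_{s'}}(f)\big)^{1/2}+e^{-N}.
\end{equation}
The kernel $P_{s'}$ is reversible, with spectrum in $[0,1]$. The spectral theorem gives
\[
\pi_{s'}\big(f\,(1-P_{s'})f\big)\le\tfrac12N^{-18}.
\]
For the true signal $x$ and an independent proposal $x'=x+N^{-3}\zeta$, the logarithm of the acceptance ratio is
\[
\tfrac12(|x|^2-|x'|^2)+\int_0^{s'}(F_t(x')-F_t(x))\cdot\d B_t-\tfrac12\int_0^{s'}|F_t(x')-F_t(x)|^2\d t .
\]
If $|x|,|\zeta|\le N$, the first term is at most $2/N$ in absolute value, and the last integral is at most $N^{-4}$. So the acceptance probability exceeds $1/2$ outside an event of probability at most $e^{-N}$. It follows that
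\[
\E(f(x')-f(x))^2\le8\,\E\,\pi_{s'}\big(f\,(1-P_{s'})f\big)+e^{-N}\le5N^{-18}.
\]
Let $g(u)$ be the average of $f(u+N^{-3}\zeta)$ over $\zeta$. Jensen's and Bessel's inequalities give $\E(g-f)^2\le5N^{-18}$ and $\E|\nabla g|^2\le5N^{-12}$. Apply Theorem \ref{thm:poincare} with $N^{12}$ in place of $N$. Then $\E\Var_{\pi_{s'}}(g)\le11N^{-12}$, and so $\E\Var_{\pi_{s'}}(f)\le N^{-11}$. Summing \eqref{eq:oneterm} over the $M\le2N^4$ terms finishes the proof.
\end{proof}

\begin{thm}\label{thm:upper}
Let $D\ge2$ and $0<\delta\le1/2$. There is a filtering algorithm of cost at most $(D/\delta)^C$ whose error is at most $\delta$ for every system \eqref{eq:model} of size at most $D$ and gain $\Gamma\le c/\log(D/\delta)$.
\end{thm}

\begin{proof}
Let $p$ be the least multiple of $p_0$ exceeding $C'D^{16}/\delta^2$, where $C'$ is a large absolute constant. Put $\Delta=T/p$ and $t_i=i\Delta$. The vector
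\[
x=(x_0,x_1,\dots,x_p),\qquad x_i=\Delta^{-1/2}(W_{t_i}-W_{t_{i-1}})\quad(i\ge1),
\]
is standard Gaussian of dimension $n=d(p+1)$. Discretize \eqref{eq:feedback} by $\bar U_0=U_0$ and
\[
\bar U_{i+1}=\bar U_i+\bar b_{t_i}(\bar U_i)\Delta+\sqrt\Delta\,\rho_{t_i}x_{i+1}+\tilde\rho_{t_i}(V_{t_{i+1}}-V_{t_i}).
\]
Thus $\bar U_i=\bar U_i(x,V)$ depends on $V$ only up to time $t_i$.

The function $\bar b_t$ is $2D^2$-Lipschitz. The squared Lipschitz constant of $u\mapsto u+\bar b_t(u)\Delta$ is therefore at most $1+2\mu\Delta+4D^4\Delta^2$. The $p$th power of this number is at most $e^{1+2\mu T}$. By the Cauchy--Schwarz inequality, for fixed $V$,
\[
|\bar U_i(x,V)-\bar U_i(x',V)|^2\le e^{1+2\mu T}\Big(\|\rho_*\|^2+T\sup_t\|\rho_t\|^2\Big)|x-x'|^2 .
\]
Hence, after Brownian scaling, the observation
\[
\d\bar V_t=h_t(\bar U_i(x,\bar V))\,\d t+\d B_t,\qquad t_i\le t<t_{i+1},
\]
is a scheme of gain at most $e\Gamma$.

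We compare this scheme with \eqref{eq:model}. The size bounds give $\|U_t-U_{t_i}\|_{L^2}\le4D^2\sqrt\Delta$ on $[t_i,t_{i+1}]$. The noise terms cancel in $U_{t_i}-\bar U_i(x,V)$. The same stability bound therefore gives
\[
\|U_t-\bar U_i(x,V)\|_{L^2}\le CD^6\sqrt\Delta\qquad(t_i\le t\le\min(t_{i+1},T)).
\]
In particular $\E|U_T-\bar U_p(x,V)|\le\delta/4$. By Girsanov's theorem, the relative entropy of the law of $(x_0,W,V)$ with respect to that of $(x_0,W,\bar V)$ is at most
\[
\tfrac12\sum_i\E\int_{t_i}^{t_{i+1}}\big|h_t(U_t)-h_t(\bar U_i(x,V))\big|^2\d t\le CD^{15}\Delta .
\]
By Pinsker's inequality, the laws of $(x,V)$ and $(x,\bar V)$ are within $\delta/4$ in total variation.

Take $N=\max(n,N_0,\lceil4/\delta\rceil)$, and let $M$ be a multiple of $p$. Run the Metropolis algorithm of the scheme on the actual path $V$, and return $\hat U=\bar U_p(\hat x,V)$. Since $N\le(D/\delta)^C$, Proposition \ref{prop:metro} applies if $c$ is small enough. The laws of $(\hat x,V)$ and $(x,V)$ are then within $\delta/4+1/N+\delta/4\le3\delta/4$ in total variation. This distance equals the mean distance between the conditional laws given $V$. So the error is at most $\delta$. The algorithm makes at most $2N^{22}$ Metropolis steps, each requiring $O(p)$ evaluations of $b$ and $h$.
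\end{proof}

\subsection{A lower bound for all algorithms}

\begin{thm}\label{thm:lower}
Let $D$ be sufficiently large. Suppose that a filtering algorithm has error at most $1/2$ for every system \eqref{eq:model} of size at most $D$ and gain at most $C/\log D$. Then its worst-case number of evaluations of $b$ and $h$ on these systems is at least $2^{D^c}$. This holds even if all other operations are free.
\end{thm}

\begin{proof}
Let $k$ be a large integer and $\lambda=(\log k)^{-1/2}$. To each map $f:\{\pm1\}^k\to\{\pm1\}^k$ we associate a system whose filter inverts $f$. Put
\[
J=\lceil4\log_2k\rceil+2,\qquad R_j=2^{j-1}.
\]
Divide $[0,1]$ into consecutive intervals $I_0,\dots,I_J$, with $|I_j|=2^{-j-1}$ for $j<J$ and $|I_J|=2^{-J}$. We call $I_j$ round $j$. Each round has its own observation channels, and the sensor of a channel vanishes outside its round. For $j<J$ define
\[
\gamma_j=\lambda|I_j|^{1/2}R_j=\lambda2^{(j-3)/2},\qquad\theta_j=\frac{j+15}{\gamma_j},\qquad q_j=4^{-10}e^{-\theta_j^2}.
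\]
Set $n_J=k$ and $n_j=9\lceil2/q_j\rceil n_{j+1}$. Since $\sum_j\theta_j^2\le C/\lambda^2$,
\begin{equation}\label{eq:n0}
n_0\le k\,C^Je^{C/\lambda^2}\le k^{C'}
\end{equation}
for an absolute constant $C'$. The hidden variable is a standard Gaussian vector $x\in\R^{n_0}$, constant in time.

\medskip\noindent
({\bf i}) \emph{Amplification.} For a set $S$ of coordinates put $X_S=|S|^{-1/2}\sum_{i\in S}x_i$. The blocks of level $0$ are the $n_0$ singletons. In round $j<J$, merge the $n_j$ blocks of level $j$, nine at a time, into disjoint candidates. Observe each candidate $S$ through the sensor $\lambda\min(|X_S|,3R_j)$. The normalized increment of its channel over the round is
\[
y_S=\lambda|I_j|^{1/2}\min(|X_S|,3R_j)+\xi_S,
\]
with independent standard Gaussian noises $\xi_S$. Accept $S$ if $y_S>3\gamma_j+\theta_j$. The first $n_{j+1}$ accepted candidates are the blocks of level $j+1$. If there are too few, declare failure and set all later sensors to zero.

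We claim that, given no earlier failure, the values $X_S$ of the blocks of level $j$ are independent, identically distributed and symmetric, with
\begin{equation}\label{eq:amplify}
\PP(|X_S|<R_j)\le2^{-j-1}.
\end{equation}
For $j=0$ this holds because $\PP(|x_1|<1/2)<1/2$. Assume it at level $j$, and let $\Psi$ be the standard Gaussian tail function. With probability at least $4^{-9}$, all nine parts of a candidate have value at least $R_j$, and then $X_S\ge3R_j$. Thus
\[
\PP(S\text{ is accepted})\ge4^{-9}\Psi(\theta_j)\ge q_j,
\]
where we used $\Psi(\theta)\ge\frac14e^{-\theta^2}$ for $\theta\ge0$. On the other hand,
\[
\PP(S\text{ is accepted},\ |X_S|<2R_j)\le\Psi(\theta_j+\gamma_j)\le e^{-\theta_j\gamma_j}\Psi(\theta_j).
\]
Given acceptance, $|X_S|<R_{j+1}$ therefore has probability at most $4^9e^{-j-15}\le2^{-j-2}$. Given the set of accepted candidates, their values are independent and have the same symmetric law. This proves the claim. By the Chernoff bound, round $j$ fails with probability at most $e^{-n_{j+1}/4}\le e^{-k/4}$.

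\medskip\noindent
({\bf ii}) \emph{The last round.} Let $X=(X_1,\dots,X_k)$ be the values of the blocks of level $J$. In round $J$ use the $\R^k$-valued sensor
\begin{equation}\label{eq:last}
\lambda k^{-1/2}\min(R_J,|X_1|,\dots,|X_k|)\,f(\sgn X).
\end{equation}
It is $\lambda$-Lipschitz in $X$ on each orthant and vanishes on their boundaries. So it is $\lambda$-Lipschitz in $x$. The sensor of each earlier round is also $\lambda$-Lipschitz in $x$, because its candidates are disjoint.

Let $y^*\in\R^k$ be the normalized observation of the last round. If all $|X_i|\ge R_J$, then $y^*$ is a multiple of $f(\sgn X)$ plus standard Gaussian noise. The multiplier is $\lambda2^{J/2-1}k^{-1/2}\ge\sqrt k$. Consider the event
\[
\mathcal E=\big\{\text{no failure},\quad\min_i|X_i|\ge R_J,\quad\sgn y^*=f(\sgn X)\big\}.
\]
By \eqref{eq:amplify}, its complement has probability at most $Je^{-k/4}+k2^{-J-1}+k\Psi(\sqrt k)$. This tends to zero as $k\to\infty$.

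\medskip\noindent
({\bf iii}) \emph{Realization by correlated noise.} There are at most $n_0$ channels, and the sensors above are bounded in norm by $\lambda G$, where $G=3R_J\sqrt{n_0}$. They are discontinuous in the earlier outputs $y=(y_S)$. To repair this, put $\omega=1/(100n_0)$. Multiply the sensor of each round $j\ge1$ by $\min(1,\Delta_j/\omega)$, where $\Delta_j$ is the least distance of an earlier output from its acceptance threshold.

The factor vanishes wherever the acceptance pattern changes. So the modified sensor is $(\lambda G/\omega)$-Lipschitz in $y$, and it is still $\lambda$-Lipschitz in $x$. The modification has no effect unless some output falls within $\omega$ of its threshold. This has probability at most $n_0\omega=1/100$. Hence $\PP(\mathcal E)\ge0.9$ for large $k$.

Put $\Lambda=G/\omega$. The state is $U=(x,Z)$, with one coordinate $Z_S$ for each channel of the rounds $j<J$, and $Z=0$ at time $0$. If channel $S$ belongs to round $j$, set
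\[
\d Z_S=\Lambda|I_j|^{-1/2}1_{I_j}(t)\,\d V_S .
\]
After that round, $Z_S=\Lambda y_S$. Define $h_t(x,Z)$ as the modified sensor, with $Z/\Lambda$ in place of the earlier outputs. It is $\sqrt2\lambda$-Lipschitz.

The state equation has the form $\d U=\tilde\rho_t\,\d V$. This is \eqref{eq:model} with $b_t=\tilde\rho_th_t$, $\rho=0$, $\|\rho_*\|=1$, $T=1$ and $p_0=2^J$. In particular $\bar b=0$ and $\Gamma\le2/\log k$. By \eqref{eq:n0} and the bound on $h$, the size is at most $k^{C_1}$ for an absolute constant $C_1$. For $k=\lfloor D^{1/C_1}\rfloor$, the system therefore belongs to the class in the theorem. An evaluation of $b$ or $h$ requires at most one evaluation of $f$, and the other data do not depend on $f$.

\medskip\noindent
({\bf iv}) \emph{Inversion.} Every candidate observed before the last round is either contained in a given final block or disjoint from it. Changing the sign of $x$ on a final block thus preserves both the prior and the likelihood of these observations. Consequently, if there is no failure, $\sgn X$ is uniform given the earlier observations and $|X_1|,\dots,|X_k|$.

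Suppose that we receive $w=f(\mathbf s)$, where $\mathbf s\in\{\pm1\}^k$ is uniform and unknown. Simulate the system with fresh randomness, using $w$ in place of $f(\sgn X)$ in \eqref{eq:last}. By the preceding paragraph, the simulated path $V$ has exactly the law of the true observation. Moreover $\sgn y^*=w$ with probability at least $0.9$. The simulation makes no evaluation of $f$.

Run the filtering algorithm on $V$. The final blocks are determined by $V$. Let $\hat X$ be their values computed from the output $\hat U$. The error is at most $1/2$, so $\hat U$ can be coupled, given $V$, with an exact sample $U'$ from the filter such that $\PP(|\hat U-U'|<1)\ge1/2$. The pair $(U',V)$ satisfies $\mathcal E$ with probability at least $0.9$. On $\mathcal E$, a perturbation of norm less than $1$ does not change $\sgn X$. It follows that
\[
\PP\big(f(\sgn\hat X)=w\big)\ge0.5-0.1-0.1=0.3 .
\]

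Finally let $f$ be a uniformly random permutation. Until a query returns $w$, its preimage is uniform among the points not yet queried. So a procedure making at most $Q$ queries finds it with probability at most $(Q+1)2^{-k}$. Hence $Q\ge0.3\cdot2^k-1$, which proves the theorem.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together give the main result.

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $\mathcal C(D,\Gamma)$ be the least worst-case cost of a filtering algorithm with error at most $1/2$ on all systems \eqref{eq:model} that satisfy Assumption \ref{ass} and have size at most $D$ and gain at most $\Gamma$. For all sufficiently large $D$,
\[
\mathcal C(D,\Gamma)\le D^C\quad\text{if }\ \Gamma\le\frac c{\log D},\qquad\quad
\mathcal C(D,\Gamma)\ge2^{D^c}\quad\text{if }\ \Gamma\ge\frac C{\log D}.
\]
\end{thm}

\noindent{\bf Remark.} The degeneracy $\rho=0$ is not essential for the lower bound. Replace it by $\rho=D^{-1}I$. Since $\bar b=0$, this shifts the state by $D^{-1}W_t$ for given $V$. It changes the law of $(x_0,W,V)$ by a relative entropy of at most $\lambda^2d/D^2$. Both effects vanish as $D\to\infty$, so the inversion still succeeds with probability $0.3-o(1)$.

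\section{Closing Remarks}\label{sec:close}

For the class \eqref{eq:model}, no fixed positive gain guarantees polynomial cost, however small it is. At a given small gain $\Gamma$, the change from polynomial to stretched exponential worst-case cost occurs between the sizes $e^{c/\Gamma}$ and $e^{C/\Gamma}$. The lower bound applies to every method that accesses the coefficients by evaluating them. This includes particle filters, solvers for the Zakai equation and solvers for the doubly stochastic system of \cite{BCH}.

The result has three limits. First, the constants and exponents in the upper bound are far too large for practical use, and the error is averaged over the observations. Second, the gain \eqref{eq:gain} grows with $T$, so we obtain no bound that is uniform in time. Third, the hard systems have a correlation coefficient $\tilde\rho$ of polynomial size. The upper bound covers $\tilde\rho=0$, but we have not shown that its logarithm is necessary there. We leave open whether a small absolute gain suffices when the two noises are independent.

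\end{document}
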